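\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\Alg}{\mathrm{Alg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OFF}{\mathrm{OFF}}
\newcommand{\Pack}{\mathrm{Pack}}
\newcommand{\ep}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill\rule{2mm}{2mm}\par\medskip}

\begin{document}

\title{Parallel Links with Simultaneous Adversarial Errors:\\
Optimal Worst-Case Relative Throughput\\ and the Speed-up Threshold for Weighted Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic online packet scheduling on $f$ parallel links. An adversary controls the arrivals and causes errors that hit all links at once, and the sender learns of each error instantaneously. Packets belong to an arbitrary finite set of types, known in advance, and the sender may leave links idle. Tight bounds on the relative throughput were known for one link and for two packet lengths.
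For every $f$, we determine exactly the best relative throughput that can be guaranteed over all finite sets of lengths. It is $1/3$ for one link and $5/13$ for two, and it tends to $0.485\ldots$ as $f$ grows. We also find the exact value under any bound on the ratio of the lengths, and for each individual pair of lengths. The optimal algorithm learns a price for each length and uses the prices to stagger the links after an error.
We then give the packets arbitrary weights and the sender a speed-up $s$. A positive guarantee independent of the lengths and weights exists if and only if $s\ge (f+1)^{1+1/f}/f$. At speed-up $1+\ep$, the best such guarantee over all numbers of links is $(1+o(1))\,\ep/\ln(1/\ep)$ as $\ep\to0$.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
A sender whose link has just been jammed has to guess how long the next quiet period will last. A long packet may be destroyed before it ends. A short packet is safer, but it may be missed later, when the quiet periods are too short for anything else. Fern\'andez Anta, Georgiou, Kowalski, Widmer and Zavou~\cite{FGKWZ} measured the cost of this uncertainty by the \emph{relative throughput}, the long-run ratio between the traffic delivered online and the traffic that a clairvoyant scheduler could deliver. For one link and two lengths with ratio $\gamma$, they showed that the optimum is $\lfloor\gamma\rfloor/(\gamma+\lfloor\gamma\rfloor)$. They asked about more lengths and about quality-of-service requirements.

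On one link, more lengths cause no further loss: the optimum is that of the worst pair of lengths~\cite{JKL}. A sender with several links exposed to the same interference has a new option. It can hedge, by starting packets of different lengths on different links. For two lengths, hedging raises the relative throughput from $1/2$ towards $3/4$~\cite{GJL}. We ask how much hedging achieves for general traffic, with any number of lengths and with packets of unequal importance.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Number of links $f$ & $1$ & $2$ & $3$ & $4$ & $\to\infty$\\ \hline\hline
Relative throughput, two lengths with integer ratio~\cite{FGKWZ,GJL} & $1/2$ & $2/3$ & $2/3$ & $7/10$ & $3/4$\\ \hline
Relative throughput, arbitrary lengths (Theorems~\ref{t:upper}, \ref{t:lower}) & $1/3$ & $5/13$ & $0.413$ & $0.430$ & $0.485$\\ \hline
Speed-up threshold, arbitrary weights (Corollary~\ref{c:weights}) & $4$ & $2.598$ & $2.117$ & $1.869$ & $1$\\ \hline
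\end{tabular}
\caption{Tight values for deterministic algorithms and finitely many packet types. Decimals are rounded. The first two rows are without speed-up. The entry $1/3$ is due to~\cite{FGKWZ,JKL}.}
\label{tab}
\end{table}

\paragraph{Contributions.}
All results concern deterministic algorithms, adversarial arrivals, simultaneous errors and instantaneous feedback. The set of packet types is finite and known, and idling is allowed. Table~\ref{tab} lists some values.

\smallskip\noindent\emph{Arbitrary lengths:}
Suppose that the longest length is at most $\gamma$ times the shortest. For $r>0$ let
\begin{equation}\label{e:rec}
U(z)=z+\max\{1,z/r\},\qquad z_0=0,\qquad z_i=z_{i-1}+\frac{U(z_{i-1})}{f}.
\end{equation}
The number $z_f$ is at least $1$, and it is continuous and nonincreasing in $r$. Hence exactly one $r=r_f(\gamma)$ satisfies
\begin{equation}\label{e:root}
z_f=r\cdot\min\{\gamma,2\}.
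\end{equation}
Our main result (Section~\ref{s:lengths}) is that the best relative throughput that can be guaranteed over all such finite sets of lengths is exactly
\[
R_f(\gamma)=\frac{r_f(\gamma)}{1+r_f(\gamma)}.
\]
In particular, the answer with no bound on the ratio is $R_f(2)$. At the other extreme, as $\gamma\to1$ the value tends to $1-(1+1/f)^{-f}$, which is also the optimal ratio for online $b$-matching with $b=f$~\cite{KP}.

\smallskip\noindent\emph{Two lengths:}
The same method gives the optimum for every pair of lengths and every $f$ (Theorem~\ref{t:two}). The formula contains the values of~\cite{FGKWZ} and~\cite{GJL}. It also shows that the worst-pair rule fails on parallel links. On two links every pair of lengths allows more than $1/2$, while larger sets force the relative throughput arbitrarily close to $5/13$.

\smallskip\noindent\emph{Arbitrary weights:}
In Section~\ref{s:weights} each type has a weight unrelated to its length, and the online sender transmits $s$ times faster than the offline one. There is a sharp threshold at
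\[
s_f=(f+1)^{1+1/f}/f .
\]
Below it, suitable types make the relative throughput of every algorithm arbitrarily small. From the threshold on, at least $1/(f+1)$ is achieved for all lengths and weights. So any speed-up $1+\ep$ suffices if there are enough links, and the best guarantee over all $f$ is then $(1+o(1))\,\ep/\ln(1/\ep)$.

\smallskip\noindent\emph{Technique:}
We reduce the long-run problem to a problem about one error-free period in which each length has a price (Section~\ref{s:rounds}). The right prices are known only in hindsight. However, they can be chosen to be monotone in time, so an online learner can track them at negligible cost. The main work is then to construct, for arbitrary prices, a schedule that earns enough wherever the next error falls (Lemma~\ref{l:plan}).

\paragraph{Related work.}
Jurdzi\'nski, Kowalski and Lory\'s~\cite{JKL} solved the single-link problem for every finite set of lengths. We borrow their device of ignoring lengths with short queues. B\"ohm, Je\.z, Sgall and Vesel\'y~\cite{BJSV} gave a single-link algorithm with relative throughput at least $1/3$ without speed-up and at least $1$ with speed-up $4$. Their analysis defines critical times backwards from the end of the execution, and our hindsight prices extend that idea.

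The closest work is that of Garncarek, Jurdzi\'nski and Lory\'s~\cite{GJL}, who introduced parallel links with simultaneous errors. For two lengths they obtained the values $3/4-1/(4f)$ for odd $f$ and $3/4-1/(4f+4)$ for even $f$. Theorem~\ref{t:two} returns these values when the ratio of the lengths is an integer. We know of no earlier tight bound in their model for $f\ge2$ and more than two lengths, and of no earlier result in it for weighted packets.

Our price update is the online gradient method of Zinkevich~\cite{Z}, with his analysis for a moving comparator. Learning dual prices in this way is a standard tool in online allocation; see, e.g.,~\cite{AD}. The number $s_f$ is the optimal acceleration ratio for contract algorithms on $f$ processors~\cite{RZ,BPZF}. The geometric schedule and the optimality statement behind Lemma~\ref{l:contract} come from that literature. What we add is that this ratio decides whether weighted traffic can be served competitively. All proofs are included.

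\section{Model}\label{s:model}

\paragraph{Network setting.}
A sender has an unbounded queue and $f\ge1$ links. There are finitely many packet types, known to the sender. Type $j$ has length $\ell_j>0$ and weight $w_j>0$, where $\ell_1\le\dots\le\ell_k$. In the \emph{unweighted} case $w_j=\ell_j$ and the lengths are distinct. A link carries one packet at a time, and a packet uses one link at a time. With speed-up $s\ge1$, a packet of type $j$ takes time $\ell_j/s$. In the unweighted case we always take $s=1$.

As in~\cite{JKL}, and unlike in~\cite{FGKWZ}, the sender may be idle while packets are pending. Our algorithms never abort a transmission, and our upper bounds hold even if aborting is allowed.

\paragraph{Arrivals and errors.}
An adversary who knows the algorithm chooses the arrivals and the error times, finitely many in each bounded interval. An error destroys every transmission, on every link, whose time interval contains it in its interior. The sender is notified at once and all links become free. Destroyed packets stay in the queue and must be sent again in full.

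\paragraph{Efficiency metric.}
Let $L_\Alg(t)$ be the total weight delivered by algorithm $\Alg$ by time $t$. Let $L_\OPT(t)$ be the largest weight that a schedule on $f$ links without speed-up can deliver by time $t$ under the same arrivals and errors. The \emph{relative throughput} is
\[
T_\Alg=\inf\ \liminf_{t\to\infty}\frac{L_\Alg(t)}{L_\OPT(t)},
\]
where the infimum is over all arrival and error patterns with $L_\OPT(t)\to\infty$. Following~\cite{FGKWZ}, algorithms give \emph{lower} bounds and adversaries give \emph{upper} bounds. Our upper bounds also hold with $\limsup$ in place of $\liminf$.

\paragraph{Plans and rewards.}
A \emph{plan} is a schedule of transmissions on the $f$ links that starts at time $0$ and assumes no errors. Given $r>0$ and a vector $v$ of \emph{prices} with $0\le v_j\le w_j$, the \emph{reward} of a packet of type $j$ is $w_j+rv_j$. We write $F(x)$ for the total reward of the packets that a plan completes by time $x$, divided by $f$. We also write
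\[
\Pack(v,x)=\max\{v\cdot c:\ c\in\mathbb Z_{\ge0}^k,\ \ell\cdot c\le x\}.
\]
Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the types and on $f$, $s$ and $r$, but not on the patterns or on time.

\section{Rounds and Prices}\label{s:rounds}

\subsection{Rounds}

All our algorithms divide time into consecutive \emph{rounds}, some of which are \emph{counted}. A round that begins after $n-1$ counted rounds has \emph{horizon} $H_n=\ell_k n^{1/4}$. Type $j$ is \emph{available} in the round if at least $fsH_n/\ell_j$ packets of that type are pending when it begins. The algorithm selects a plan that uses only available types, and it carries out the transmissions that the plan completes within time $H_n$. There are enough packets for this. If no type is available, it stays idle.

The round ends at the next error or after time $H_n$, whichever comes first. It is \emph{full} if its duration is $H_n$. It is \emph{counted} if some available type has length at most its duration.

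Fix a time $t$, and let rounds $1,\dots,N$ be those that begin before $t$. Round $i$ has duration $x_i$ and set of available types $S_i$, and the algorithm delivers $a^i_j$ packets of type $j$ in it. A sequence of vectors
\[
0\le v^1\le v^2\le\dots\le v^{N+1}=w
\]
is \emph{admissible} if the following hold for all $i\le N$:
\begin{itemize}
\item[(A1)] $v^i_j=v^{i+1}_j$ for every $j\in S_i$;
\item[(A2)] $v^i_j=0$ if no type in $S_i$ has length at most $\ell_j$.
\end{itemize}

\begin{lemma}\label{l:account}
Let $r>0$. Suppose that in every execution of an algorithm of this form:
\begin{itemize}
\item[(i)] every counted round $i$ delivers weight $\Omega(x_i)$;
\item[(ii)] for every $t$ there is an admissible sequence such that
\[
\Sigma:=\sum_{i\le N\ \mathrm{counted}}\Big(rf\,\Pack(v^i,x_i)-(w+rv^i)\cdot a^i\Big)\le O(n^{3/4}),
\]
where $n$ is the number of counted rounds among the first $N$.
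\end{itemize}
Then $T_\Alg\ge r/(1+r)$.
\end{lemma}

\begin{proof}
Fix $t$ and an optimal offline schedule for time $t$. Let $c^i_j$ count the packets of type $j$ that it delivers by time $t$ and whose successful transmission starts in round $i$. All $N$ rounds have horizon at most $H=H_{n+1}$.

If $j\notin S_i$, then only $O(H)$ packets of type $j$ are pending for $\Alg$ when round $i$ begins. The offline schedule starts $O(H)$ successful transmissions during that round. Hence $\sum_{i'\le i}(c^{i'}_j-a^{i'}_j)\le O(H)$. By (A1), the price of $j$ rises only after such rounds. Summation by parts gives
\[
\sum_{i\le N}(w_j-v^i_j)(c^i_j-a^i_j)=\sum_{i\le N}(v^{i+1}_j-v^i_j)\sum_{i'\le i}(c^{i'}_j-a^{i'}_j)\le O(H).
\]
In round $N$ the algorithm delivers weight $O(H)$ after time $t$. Therefore
\begin{equation}\label{e:acc}
rL_\OPT(t)-(1+r)L_\Alg(t)\le\sum_{i\le N}\Big(r\,v^i\cdot c^i-(w+rv^i)\cdot a^i\Big)+O(H).
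\end{equation}

If round $i$ is not counted, then either $S_i$ is empty, or an error ends the round and $x_i$ is below every available length. In both cases $v^i\cdot c^i=0$ by (A2). If round $i$ is counted and not full, it ends with an error, so $v^i\cdot c^i\le f\,\Pack(v^i,x_i)$. In a full round the same bound holds up to $O(1)$, because at most one packet per link crosses the end of the round.

Let $X$ be the total duration of the counted rounds, and let $\varphi$ of them be full. Then $n\le X/\ell_1$. Also $X\ge\ell_k\sum_{i\le\varphi}i^{1/4}$, so $\varphi=O(X^{4/5})$. The right side of~\eqref{e:acc} is thus at most $\Sigma+O(\varphi+H)\le O(X^{4/5}+1)$. By (i) we have $X=O(L_\Alg(t)+H)$, and $H=O(X^{1/4}+1)$, so $X=O(L_\Alg(t)+1)$. We obtain
\[
rL_\OPT(t)\le(1+r)L_\Alg(t)+O\big(L_\Alg(t)^{4/5}+1\big),
\]
and the claim follows because $L_\OPT(t)\to\infty$.
\end{proof}

\subsection{Learning the Prices}

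This subsection concerns the unweighted case. Fix an integer $\beta\ge1$ with $\beta\ell_{j-1}\le\ell_j$ for all $j\ge2$. We use $\beta=1$ everywhere except in Theorem~\ref{t:two}. With the convention $v_0=0$, define
\[
K=\{v\in\mathbb R^k:\ \beta v_{j-1}\le v_j\le\ell_j\ \text{for all } j\},\qquad
B(v,x)=\min\Big\{x,\ \sum_{j}(v_j-\beta v_{j-1})\Big\lfloor\frac{x}{\ell_j}\Big\rfloor\Big\}.
\]
For $v\in K$ we have
\begin{equation}\label{e:pack}
\Pack(v,x)\le B(v,x).
\end{equation}
Indeed, let $\ell\cdot c\le x$. Then $v\cdot c\le x$. Moreover $v\cdot c=\sum_i(v_i-\beta v_{i-1})\sum_{j\ge i}\beta^{j-i}c_j$, and the inner sum is an integer that is at most $\sum_j c_j\ell_j/\ell_i\le x/\ell_i$.

For a set $S$ of types, define the linear map $\pi_S$ by $(\pi_Sv)_j=v_j$ if $j\in S$, and $(\pi_Sv)_j=\beta(\pi_Sv)_{j-1}$ otherwise. It lowers the prices outside $S$ as far as $K$ permits. By induction on $j$, every $v\in K$ satisfies $\pi_Sv\in K$, $\pi_Sv\le v$ and $\pi_S\pi_Sv=\pi_Sv$.

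Let $S$ be nonempty and let $v\in K$ satisfy $\pi_Sv=v$. A plan is \emph{$r$-safe} for $(S,v)$ if it uses only types in $S$, link $1$ sends packets of the shortest type in $S$ back to back, and
\[
F(x)\ge r\,B(v,x)\qquad\text{for all }x>0.
\]

\paragraph{Algorithm description:}
Algorithm \textsc{Price} has a parameter $r$ and a rule that supplies $r$-safe plans. It keeps a vector $p^n\in K$, starting from $p^1=0$. In a round with horizon $H_n$ and available set $S\neq\emptyset$, it uses an $r$-safe plan for $(S,\pi_Sp^n)$. Suppose that the round is counted, has duration $x$ and delivers the vector $a$. The algorithm then forms the function
\[
h_n(v)=rf\,B(\pi_Sv,x)-(\ell+rv)\cdot a .
\]
This is the minimum of two affine functions of $v$. Let $\nabla_n$ be the gradient of one that attains the minimum at $p^n$. The next vector $p^{n+1}$ is the Euclidean projection of $p^n+\eta_n\nabla_n$ onto $K$, where $\eta_n=n^{-3/4}$.

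\begin{lemma}\label{l:price}
If an $r$-safe plan exists for every nonempty $S$ and every $v\in K$ with $\pi_Sv=v$, then \textsc{Price} has relative throughput at least $r/(1+r)$.
\end{lemma}

\begin{proof}
We verify the hypotheses of Lemma~\ref{l:account}. In a counted round of duration $x$, link $1$ delivers length at least $x/2$. This gives (i).

For (ii), set $v^{N+1}=\ell$ and $v^i=\pi_{S_i}v^{i+1}$ for $i=N,\dots,1$. This sequence lies in $K$ and is admissible. Let $q^m$ be its member at the $m$th counted round, and let $q^{n+1}=\ell$. Since $\pi_{S_i}v^i=v^i$, inequality~\eqref{e:pack} gives $\Sigma\le\sum_{m\le n}h_m(q^m)$.

The plans are safe, and $\pi_S$ does not change the prices of delivered packets. Hence $h_m(p^m)\le0$. By concavity, and because projection onto $K$ does not increase distances to points of $K$,
\[
h_m(q^m)\le\nabla_m\cdot(q^m-p^m)\le\frac{\|p^m-q^m\|^2-\|p^{m+1}-q^m\|^2}{2\eta_m}+\frac{\eta_m}{2}\|\nabla_m\|^2 .
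\]
Put $\Delta_m=\|p^m-q^m\|^2=O(1)$. All coordinates lie in $[0,\ell_k]$, so
\[
\|p^{m+1}-q^m\|^2\ge\Delta_{m+1}-2\ell_k\|q^{m+1}-q^m\|_1 .
\]
The sequence $q^m$ is monotone, so $\sum_m\|q^{m+1}-q^m\|_1=O(1)$. As $1/\eta_m$ increases, we also have $\sum_{m\le n}(\Delta_m-\Delta_{m+1})/\eta_m\le O(1/\eta_n)$. Finally, $\|\nabla_m\|=O(H_m)$. Altogether
\[
\Sigma\le O(1/\eta_n)+O\Big(\sum_{m\le n}m^{-1/4}\Big)=O(n^{3/4}).
\]
\end{proof}

\section{Arbitrary Packet Lengths}\label{s:lengths}

In this section packets are unweighted and there is no speed-up.

\subsection{Upper Bound}\label{s:ub}

All our upper bounds use the following \emph{phase adversary}. At time $0$ it injects $f$ packets of each type. A phase begins at time $0$ or at an error. At that moment the adversary simulates $\Alg$ with no further arrivals or errors, which yields a plan. After seeing this plan it chooses a type $j$. The offline algorithm $\OFF$ sends one packet of type $j$ on each link. After time $\ell_j$ the adversary causes an error and injects $f$ new packets of type $j$.

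Since $\Alg$ is deterministic and online, it follows the simulated plan until the error. The queue of $\OFF$ is the same at the start of every phase, and its links are always usefully busy. Phases have bounded duration, so it suffices to compare $\Alg$ and $\OFF$ at the ends of phases.

\begin{lemma}\label{l:adv}
Let $r>0$ and $0\le v\le\ell$. Suppose that for every plan there is a type $j$ with $F(\ell_j)\le rv_j$. Then every deterministic algorithm has $T_\Alg\le r/(1+r)$.
\end{lemma}

\begin{proof}
The phase adversary always chooses such a type. Let $a$ and $c$ count the packets of each type delivered by $\Alg$ and by $\OFF$ up to the end of a phase. Summing over phases gives $(\ell+rv)\cdot a\le r\,v\cdot c$. Only $c_j+f$ packets of type $j$ have arrived, so $a_j\le c_j+f$. Hence
\[
(1+r)\,\ell\cdot a=(\ell+rv)\cdot a+r(\ell-v)\cdot a\le r\,\ell\cdot c+O(1).
\]
\end{proof}

\begin{theorem}\label{t:upper}
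Let $f\ge1$, $\gamma>1$ and $R_f(\gamma)<R<1$. There is a finite set of lengths, the longest at most $\gamma$ times the shortest, for which every deterministic algorithm on $f$ links has relative throughput at most $R$.
\end{theorem}

\begin{proof}
Let $r=R/(1-R)>r_f(\gamma)$, and compute $z_f$ from~\eqref{e:rec} with this $r$. Then $z_f<r\min\{\gamma,2\}$. Choose $\gamma'$ with $1<\gamma'<\min\{\gamma,2\}$ and $z_f<r\gamma'$. For a small $\ep>0$ let
\[
\Lambda(g)=\max\{1,g/r\}+\ep g .
\]
Take numbers $0=g_1<\dots<g_k=r\gamma'$ with consecutive differences at most $\ep$. Set $\ell_j=\Lambda(g_j)$ and $v_j=g_j/r\le\ell_j$. The lengths increase strictly, $\ell_1=1$, and $\ell_k<\min\{\gamma,2\}$ if $\ep$ is small.

Suppose that some plan has $F(\ell_j)>g_j$ for all $j$. Each link completes at most one packet by time $\ell_k<2$. Let $j_1\le\dots\le j_m$, with $m\le f$, be the types completed by then. Let $G_i$ be the total reward of the first $i$ of them, divided by $f$.

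We claim that $g_{j_i}\le G_{i-1}+\ep$. This is clear if $j_i=1$. Otherwise, only packets shorter than $\ell_{j_i}$ are complete at time $\ell_{j_i-1}$, so
\[
G_{i-1}\ge F(\ell_{j_i-1})>g_{j_i-1}\ge g_{j_i}-\ep .
\]
It follows that $G_i\le\Psi_\ep(G_{i-1})$, where $\Psi_\ep(z)=z+\big(z+\ep+\Lambda(z+\ep)\big)/f$. This map is increasing and satisfies $\Psi_\ep(z)\ge z$. So $F(\ell_k)=G_m$ is at most the $f$th iterate of $\Psi_\ep$ at $0$. That iterate tends to $z_f<g_k$ as $\ep\to0$, which is a contradiction for small $\ep$. Lemma~\ref{l:adv} now applies.
\end{proof}

\subsection{Lower Bound and the Ladder Plan}

The upper bound uses only lengths within a factor $2$ of each other, so each link delivers at most one packet between errors. We now show that lengths at many scales give the adversary nothing more.

Let $\ell_k/\ell_1\le\gamma$, $r=r_f(\gamma)$ and $\beta=1$. Fix a nonempty set $S$ and $v\in K$ with $\pi_Sv=v$.

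\paragraph{Algorithm description:}
The \emph{ladder plan} assigns types to the links in turn. Put $G_0=0$. For $i=1,\dots,f$, link $i$ receives the shortest type $j\in S$ with $rv_j\ge G_{i-1}$, and we set
\[
\lambda_i=\ell_j,\qquad u_i=\ell_j+rv_j,\qquad G_i=G_{i-1}+u_i/f .
\]
If there is no such type, the assignment stops and links $i,\dots,f$ stay idle. Note that $\lambda_1$ is the shortest length in $S$ and that $\lambda_1\le\lambda_2\le\cdots$.

If all links are assigned and some $j\in S$ has $rv_j>G_f$, let $y$ be the shortest length of such a type. Otherwise let $y=\infty$. In both cases $\lambda_i\le y$ for every assigned link. Put
\[
Y=\max\{y,\tfrac52\lambda_1\}.
\]
Link $i$ first sends $\lfloor Y/\lambda_i\rfloor$ packets of its own type and then packets of length $\lambda_1$, all back to back. If $y=\infty$, it sends its own type forever.

\paragraph{Algorithm analysis:}
Write $e_f=(1+1/f)^f\in[2,e)$ and $d=e-e_f$. We need two numerical estimates, which are proved in the Appendix.

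\begin{lemma}\label{l:num}
For every $f\ge1$ and $q\in[0,1]$,
\[
r_f(2)\le0.943-0.52\,d\qquad\text{and}\qquad
\mu(q):=e_f^{\,q}+\tfrac14e_f^{\,1-q}-\tfrac34q-\tfrac32\ \ge\ 0.124-0.54\,d .
\]
\end{lemma}

\begin{lemma}\label{l:plan}
The ladder plan is $r$-safe for $(S,v)$.
\end{lemma}

\begin{proof}
Link $1$ behaves as required. It remains to show that $F(x)\ge rB(v,x)$. Before time $y$ we use the second term in the definition of $B$, and from time $y$ on we use the first.

\medskip\noindent{\bf Case 1: $x<y$.}
Let $v(x)$ be the price of the longest type of length at most $x$, or $0$ if there is none. Since $\pi_Sv=v$, this value does not change if only types in $S$ are considered. Let $G(x)=\frac1f\sum_{i:\lambda_i\le x}u_i$.

We claim that $G(x')\ge rv(x')$ for all $x'<y$. Let $m$ links have $\lambda_i\le x'$, so that $G(x')=G_m$. If $m<f$, then link $m+1$ received a longer type or none. So no type in $S$ of length at most $x'$ has $rv_j\ge G_m$, and the claim holds. If $m=f$, it holds by the definition of $y$.

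As $x<Y$, link $i$ completes $\lfloor x/\lambda_i\rfloor$ packets of its own type by time $x$. Hence
\[
F(x)\ge\frac1f\sum_iu_i\Big\lfloor\frac{x}{\lambda_i}\Big\rfloor=\sum_{h\ge1}G(x/h)\ge r\sum_{h\ge1}v(x/h)
=r\sum_j(v_j-v_{j-1})\Big\lfloor\frac{x}{\ell_j}\Big\rfloor\ge rB(v,x).
\]

\medskip
From now on $x\ge y$, and we prove $F(x)\ge rx$. Since $y$ is finite, all links are assigned. Scale lengths, prices and time so that $\lambda_1=1$. The type $j$ of link $i$ satisfies $G_{i-1}\le rv_j\le r\lambda_i$. Therefore
\begin{equation}\label{e:ladder}
\lambda_i\ge\max\{1,G_{i-1}/r\},\qquad u_i\ge\lambda_i+G_{i-1}.
\end{equation}
Comparing with~\eqref{e:rec}, we get $G_i\ge z_i$ by induction. Then $ry>G_f\ge r\min\{\gamma,2\}$, while $y\le\gamma$. This is possible only if $\gamma>2$. Consequently $y>2$, $z_f=2r$, and $r=r_f(2)<1$ by Lemma~\ref{l:num}.

\medskip\noindent{\bf Case 2: $y\le x\le5/2$.}
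Put $b=x/2\in(1,5/4]$, and let $m$ links have $\lambda_i\le b$. By time $x$ these links complete two packets of their own type, and every other link completes one. So
\begin{equation}\label{e:two}
F(x)\ge G_f+G_m .
\end{equation}

We compare $G_i/b$ with $z_i$. Let $D_i=z_i-G_i/b$. Since $z_m\le G_m$, we have $D_m\le(1-1/b)G_m$. For $i>m$ we have $\lambda_i>b$, so~\eqref{e:ladder} gives
\[
G_i/b\ge G_{i-1}/b+U(G_{i-1}/b)/f .
\]
The function $U$ is convex. Let $\sigma_i>0$ be its right derivative at $z_{i-1}$. The supporting line at $z_{i-1}$, evaluated at $G_{i-1}/b$ and at $z_i$, yields for $i>m$
\[
D_i\le(1+\sigma_i/f)\,D_{i-1},\qquad U(z_i)\ge(1+\sigma_i/f)\,U(z_{i-1}).
\]
By the second inequality, $\prod_{i>m}(1+\sigma_i/f)\le U(z_f)/U(z_m)\le2r+2<4$. By the first, $D_f\le4(1-1/b)G_m$. Thus
\[
G_f=b(2r-D_f)\ge rx-4(b-1)G_m\ge rx-G_m ,
\]
and~\eqref{e:two} gives $F(x)\ge rx$.

\medskip\noindent{\bf Case 3: $x\ge y$ and $x>5/2$.}
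Here $x\ge Y$. Now let $m$ be the number of links with $\lambda_i\le5/4$. By time $x$, links $1,\dots,m$ have completed at least two packets of their own type, and the others at least one. The reward of each such packet on link $i$ exceeds its length by at least $G_{i-1}$. So, if $V_i$ is the total length completed by link $i$,
\begin{equation}\label{e:three}
F(x)\ge\frac1f\sum_{i=1}^f(V_i+G_{i-1})+\frac1f\sum_{i=1}^mG_{i-1}.
\end{equation}

Let $c=1+1/f$ and $\alpha_i=c^{f-i}-1\in[0,2)$. By~\eqref{e:ladder}, $G_i\ge cG_{i-1}+\lambda_i/f$. Hence $G_i\ge\frac1f\sum_{h\le i}c^{i-h}\lambda_h$, and summing geometric series gives
\begin{equation}\label{e:geo}
G_i\ge c^i-1,\qquad\sum_{i=1}^fG_{i-1}\ge\sum_{i=1}^f\alpha_i\lambda_i,\qquad\frac1f\sum_{i=1}^f\alpha_i=e_f-2 .
\end{equation}

Every link continues with packets of length $1$, so $V_i\ge x-1$. If $\lambda_i\le3/2$, then link $i$ has completed at least two packets, so also $V_i\ge2$. Put $\delta=\max\{0,3-x\}\le1/2$. We claim that
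\begin{equation}\label{e:link}
V_i+\alpha_i\lambda_i\ge x-1+\Big(1+\frac\delta2\Big)\alpha_i+
\begin{cases}0&\text{if }i\le m,\\ \alpha_i/4&\text{if }i>m.\end{cases}
\end{equation}
If $\lambda_i\le3/2$, then $V_i\ge x-1+\delta\ge x-1+\delta\alpha_i/2$, and we use $\lambda_i\ge1$ for $i\le m$ and $\lambda_i\ge5/4$ for $i>m$. If $\lambda_i>3/2$, we use $V_i\ge x-1$ and $\lambda_i\ge1+\delta/2+1/4$. This proves~\eqref{e:link}.

Combining \eqref{e:three}--\eqref{e:link}, we obtain
\[
F(x)\ge x-1+\Big(1+\frac\delta2\Big)(e_f-2)+\mu,\qquad\text{where}\quad
\mu=\frac1f\sum_{i\le m}(c^{i-1}-1)+\frac1{4f}\sum_{i>m}\alpha_i\ge0 .
\]
With $q=m/f$, the two sums give $\mu=(e_f^{\,q}-1-q)+\frac14(e_f^{\,1-q}-2+q)=\mu(q)$.

The difference between this lower bound on $F(x)$ and $rx$ is affine on $[5/2,3]$. It is increasing on $[3,\infty)$, because $r<1$. So it suffices to check $x=5/2$ and $x=3$. By Lemma~\ref{l:num}, the values of the lower bound at these two points satisfy
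\begin{align*}
\tfrac54e_f-1+\mu&\ \ge\ 2.397-1.25\,d\ \ge\ \tfrac52(0.943-0.52\,d)\ \ge\ \tfrac52r,\\
e_f+\mu&\ \ge\ 2.842-1.54\,d\ \ge\ 3(0.943-0.52\,d)\ \ge\ 3r .
\end{align*}
This completes the last case.
\end{proof}

\begin{theorem}\label{t:lower}
Let $f\ge1$ and $\gamma>1$. For every finite set of lengths with $\ell_k/\ell_1\le\gamma$, algorithm \textsc{Price} with ladder plans has relative throughput at least $R_f(\gamma)$ on $f$ links. In particular, $R_f(2)$ is achieved for every finite set of lengths.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{l:price} and~\ref{l:plan}, and note that $R_f(\gamma)=R_f(2)$ for $\gamma\ge2$.
\end{proof}

By Theorem~\ref{t:upper}, this guarantee is the best possible for every $f$ and $\gamma$. For example, with $f=2$ and $r=5/8$ we get $z_1=1/2$ and $z_2=5/4=2r$, so $R_2(2)=5/13$.

\subsection{Two Packet Lengths}

\begin{theorem}\label{t:two}
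For two lengths with ratio $\gamma>1$, let $\theta=\lfloor\gamma\rfloor/\gamma$. The optimal relative throughput of deterministic algorithms on $f$ links is $r/(1+r)$, where
\[
1+r=\min_{m\in\{1,\dots,f\}}\Big(\frac fm+\frac{\theta f}{f+1-m}\Big).
\]
\end{theorem}

\begin{proof}
Let the lengths be $1$ and $\gamma$, and take $\beta=\lfloor\gamma\rfloor$. Given prices $v$, write $g_j=rv_j$, $u_1=1+g_1$ and $u_2=\gamma+g_2$.

\emph{Upper bound.} Let $m$ attain the minimum, and put $m'=f+1-m$. Note that $\theta>1/2$. If $m>2m'$, then replacing $m$ by $m-1$ changes the minimized expression by $\frac f{m(m-1)}-\frac{\theta f}{m'(m'+1)}<0$. So $m\le2m'$, which implies $f/m'\le1+r$. We may therefore choose prices $0\le v\le\ell$ with $u_1=f/m'$ and $v_2=\gamma$. For these prices $\beta u_1\le u_2$.

Consider any plan. If at most $m-1$ links complete a packet by time $1$, then $F(1)\le(m-1)/m'=g_1$. Otherwise, at least $m$ links cannot complete a long packet by time $\gamma$. Each of them earns at most $\beta u_1$ by then, and every other link earns at most $u_2$. So
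\[
fF(\gamma)\le m\beta f/m'+(f-m)(1+r)\gamma=fr\gamma=fg_2 .
\]
Lemma~\ref{l:adv} applies.

\emph{Lower bound.} We give $r$-safe plans and apply Lemma~\ref{l:price}. If only type $j$ is available, then $B(v,x)\le v_j\lfloor x/\ell_j\rfloor$, and all links send that type.

If both are available, let $m=\lfloor fg_1/u_1\rfloor+1\in\{1,\dots,f\}$. Links $1,\dots,m$ send short packets and the others send long ones. Then $mu_1/f\ge g_1$ and $u_1\ge f/(f+1-m)$. Using $\lfloor x\rfloor\ge\beta\lfloor x/\gamma\rfloor$, we get
\begin{align*}
F(x)-rB(v,x)&\ge\Big(\frac mfu_1-g_1\Big)\lfloor x\rfloor+\Big(\frac{f-m}fu_2-g_2+\beta g_1\Big)\Big\lfloor\frac x\gamma\Big\rfloor\\
&\ge\frac mf\Big(\beta u_1+\frac{f-m}m\gamma-g_2\Big)\Big\lfloor\frac x\gamma\Big\rfloor .
\end{align*}
Since $g_2\le r\gamma$, the last bracket is at least $\gamma\big(\frac{\theta f}{f+1-m}+\frac fm-1-r\big)\ge0$.
\end{proof}

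\section{Weighted Packets}\label{s:weights}

We now allow arbitrary weights and a speed-up $s\ge1$. Let $W_f(s)$ be the infimum, over all finite sets of types, of the supremum of $T_\Alg$ over deterministic algorithms on $f$ links with speed-up $s$. Recall that $s_f=(f+1)^{1+1/f}/f$.

\subsection{Upper Bounds}

In this subsection the types are numbered $0,\dots,k$. Type $j$ has length $\rho^j$ and weight $M^j$, where $\rho>1$ and $M$ is large. The first lemma is a finite form of the optimality theorem for contract schedules~\cite{RZ,BPZF}.

\begin{lemma}\label{l:contract}
Let $\sigma=s\rho<s_f$. If $k$ is large enough, then for every plan there is a type $j$ such that no packet of length at least $\rho^j$ is complete by time $\rho^j$.
\end{lemma}

\begin{proof}
Suppose that a plan has no such $j$. List its packets in order of completion, and keep those that are longer than all earlier ones. Let them have lengths $x_1<\dots<x_n=\rho^k$ and completion times $t_1\le\dots\le t_n$. By assumption, $t_1\le1$ and $t_{i+1}\le\rho x_i$. Since $x_i\le st_i$, we get $x_1\le\sigma$ and $x_{i+1}\le\sigma x_i$. Hence $\rho^k\le\sigma^n$, and it suffices to bound $n$ independently of $k$.

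Let $P_i=x_1+\dots+x_i$, and consider the first $i$ kept packets, where $i\ge f+2$. Those on any one link have total length at most $s$ times the completion time of the last of them. There are at most $f$ such last packets, so
\[
P_i\le s(t_i+\dots+t_{i-f+1})\le\sigma(P_{i-1}-P_{i-f-1}).
\]
By the inequality of arithmetic and geometric means,
\[
\sigma P_{i-1}\ge f\cdot\frac{P_i}f+\sigma P_{i-f-1}\ge(f+1)\Big((P_i/f)^f\,\sigma P_{i-f-1}\Big)^{1/(f+1)} .
\]
For $Q_i=P_i^f/(P_{i-1}\cdots P_{i-f})$, this says that
\[
\frac{Q_{i-1}}{Q_i}=\frac{P_{i-1}^{f+1}}{P_i^fP_{i-f-1}}\ge\Big(\frac{s_f}\sigma\Big)^f>1 .
\]
Every $Q_i$ is at least $1$. Also $Q_{f+1}\le(1+\sigma)^{f^2}$, because $P_i\le(1+\sigma)P_{i-1}$ for $i\ge2$. So $n$ is bounded in terms of $f$ and $\sigma$ alone.
\end{proof}

\begin{theorem}\label{t:wupper}
(a) If $1\le s<s_f$, then $W_f(s)=0$.
(b) If $m\ge2$ is an integer and $(s-1)s^{m-1}<1$, then $W_f(s)\le1/m$ for every $f$.
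\end{theorem}

\begin{proof}
We use the phase adversary of Section~\ref{s:ub}. In a phase in which it chooses type $j$, $\OFF$ delivers weight $fM^j$. The algorithm delivers at most $fs\rho^k$ packets in the phase. So its packets of types below $j$ weigh at most a fraction $s\rho^k/M$ of what $\OFF$ delivers, and this fraction tends to $0$ as $M\to\infty$.

(a) Take $\rho>1$ with $s\rho<s_f$, and take $k$ from Lemma~\ref{l:contract}. In each phase the adversary chooses the type $j$ given by that lemma. The algorithm then delivers only types below $j$.

(b) The hypothesis implies $s<2$. Take $k=m-1$ and $\rho>s$ with $(s-1)\rho^{m-1}<1$. By time $\rho^j$ a link completes no packet of type above $j$ and at most one of type $j$. Say that it \emph{hits} $j$ if it completes one. No link hits two types $i<j$, since $\rho^i+\rho^j\ge1+\rho^j>s\rho^j$. So some type is hit by at most $f/m$ links, and the adversary chooses it. The relative throughput is at most $1/m+s\rho^k/M$.
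\end{proof}

\subsection{Lower Bound and Algorithm \textsc{Slots}}

\paragraph{Algorithm description:}
Fix an integer $m\le f$ with $s\ge s_m$, and let $b=(m+1)^{1/m}$. Algorithm \textsc{Slots} works in the rounds of Section~\ref{s:rounds}. It forms $\lfloor f/m\rfloor$ disjoint groups of $m$ links, and every group follows the same plan. For $i=1,2,\dots$, \emph{slot} $i$ is a multiset of packets of available types that has maximum weight subject to total length at most $\ell_1b^i$. Slots are dealt to the $m$ links of the group in cyclic order. Each link sends the packets of its slots back to back, in increasing order of $i$.

\begin{theorem}\label{t:wlower}
If $1\le m\le f$ and $s\ge s_m$, then for every finite set of types, algorithm \textsc{Slots} has relative throughput at least $\lfloor f/m\rfloor/(f+\lfloor f/m\rfloor)$.
\end{theorem}

\begin{proof}
Slot $i$ is complete by time
\[
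\frac{\ell_1b^i}{s(1-b^{-m})}=\frac{s_m}s\,\ell_1b^{i-1}\le\ell_1b^{i-1}.
\]
Consider a counted round with available set $S$ and duration $x\ge\ell_1$. Choose $i\ge1$ with $\ell_1b^{i-1}\le x<\ell_1b^i$. Every group completes slot $i$, whose capacity exceeds $x$. So the round delivers weight at least $\lfloor f/m\rfloor\,\Pack(w_S,x)$, where $w_S$ is $w$ with the coordinates outside $S$ set to $0$. Some $j\in S$ has $\ell_j\le x$, so this weight is $\Omega(x)$.

Now apply Lemma~\ref{l:account} with $r=\lfloor f/m\rfloor/f$. For round $i$, let $v^i_j=w_j$ if type $j$ is available in all of the rounds $i,\dots,N$, and let $v^i_j=0$ otherwise. This sequence is admissible, and $v^i\le w_{S_i}$ for $i\le N$. Hence no term of $\Sigma$ is positive.
\end{proof}

\begin{corollary}\label{c:weights}
$W_f(s)=0$ for $1\le s<s_f$, and $W_f(s)\ge1/(f+1)$ for $s\ge s_f$. Moreover, as $\ep\to0$,
\[
\sup_fW_f(1+\ep)=(1+o(1))\,\frac{\ep}{\ln(1/\ep)} .
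\]
\end{corollary}

\begin{proof}
The first sentence is Theorem~\ref{t:wupper}(a) together with Theorem~\ref{t:wlower} for $m=f$. Since $\ln s_f=(1+o(1))(\ln f)/f$, the least $f$ with $s_f\le1+\ep$ is $(1+o(1))\ln(1/\ep)/\ep$. This gives the lower estimate. The largest $m$ with $\ep(1+\ep)^{m-1}<1$ is also $(1+o(1))\ln(1/\ep)/\ep$, so Theorem~\ref{t:wupper}(b) gives the upper estimate.
\end{proof}

\section{Conclusions}

We determined how far a deterministic sender can protect itself from simultaneous adversarial errors by hedging across $f$ links. For unweighted packets, the worst case over all finite sets of lengths is given exactly by \eqref{e:rec} and~\eqref{e:root}. It is already approached by lengths within a factor $2$ of each other, and it stays below $1/2$ however many links there are. For weighted packets, additional links lower the speed-up needed for a uniform guarantee from $4$ towards $1$.

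Several questions remain. Our bound is tight over all sets of lengths with a given bound on their ratio, but for $f\ge2$ we do not have a formula for each individual set of three or more lengths. We did not determine the value of $W_f(s)$ for $s\ge s_f$, nor the speed-up that $f\ge2$ links need for relative throughput $1$ in the unweighted case. Finally, \textsc{Price} remembers its prices across errors. It would be interesting to find the optimum for arbitrary lengths when each error also erases the memory of the sender, as in the crash model of~\cite{GJL}.

\appendix
\section*{APPENDIX}

\section{Numerical Estimates}

\paragraph{Proof of Lemma~\ref{l:num}.}
Let $r=r_f(2)$ and $R=r/(1+r)$. The slope of $U$ is at least $1$, and $z_i-z_{i-1}=U(z_{i-1})/f$. Hence $\int_{z_{i-1}}^{z_i}dz/U(z)\le\ln(1+1/f)$. Summing over $i$ and using $z_f=2r$, we get
\begin{equation}\label{e:int}
\ln(1+r)+R\ln2=\int_0^{2r}\frac{dz}{U(z)}\le\ln e_f .
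\end{equation}
By convexity, $2^R\ge\sqrt2\,\big(1+(R-\tfrac12)\ln2\big)$. Therefore
\[
e_f\ge(1+r)2^R\ge\sqrt2\Big(1-\frac{\ln2}2\Big)+\sqrt2\Big(1+\frac{\ln2}2\Big)r\ge0.924+1.904\,r .
\]
Substituting $e_f=e-d$ gives $r\le(1.7943-d)/1.904\le0.943-0.52\,d$.

For the second estimate, put $\kappa=\ln e_f<1$. The tangent bound $e^t\ge A(1+t-\ln A)$, with $A=5/4$ and with $A=2$, gives
\[
e_f^{\,q}\ge\tfrac54\big(1+\kappa q-\ln\tfrac54\big),\qquad
\tfrac14e_f^{\,1-q}\ge\tfrac12\big(1+\kappa(1-q)-\ln2\big).
\]
Adding these, we obtain
\[
\mu(q)\ge\tfrac34-\tfrac54\ln\tfrac54-\tfrac12\ln2-\big(\tfrac12+\tfrac34q\big)(1-\kappa)\ge0.124-\tfrac54(1-\kappa).
\]
The logarithm is concave on $[2,e]$, so $1-\kappa\le d\,(1-\ln2)/(e-2)\le0.43\,d$. Hence $\mu(q)\ge0.124-0.54\,d$.\hfill\rule{2mm}{2mm}

\paragraph{The limit for many links.}
Since $r=z_f/2\ge1/2$, the slope of $U$ is at most $3$. The integral in~\eqref{e:int} is therefore at least $\frac f3\ln(1+3/f)$, and so it tends to $1$ as $f\to\infty$. The left side of~\eqref{e:int} is increasing in $R$. Thus $R_f(2)$ tends to the root of $\ln\frac1{1-R}+R\ln2=1$, which is $0.485\ldots$, and by~\eqref{e:int} it is below this root for every $f$.

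\end{document}
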